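# Universal Approximation by Cascade Correlation Training on Structures

Claude

*Autonomous unpublished manuscript*

Cascade correlation networks for sequences, trees, and directed acyclic graphs are known to be universal approximators. The known theorem asserts only that an approximating network exists, and for trees and graphs it needs multiplicative neurons. We show that standard neurons suffice and that cascade correlation training finds such a network. Assume the activation is bounded, analytic, and not constant. Start each new neuron at suitably scaled random weights, improve its correlation with the residual error by any method, and perturb it slightly before it is frozen. Then, with probability one, the networks converge to the given square-integrable target on sequences, trees, and rooted acyclic graphs with compatible positions (DBAGs). On arbitrary rooted positional acyclic graphs, they converge to the best approximation that the architecture permits. We also determine how many neurons must read the parents of a vertex. For DBAGs of height $h\ge4$, exactly $h-1$ are needed. Without compatibility, and with fan-in and fan-out $k\ge2$, the number is of order $k^h$. Finally, training with logistic neurons fits any $N$ DBAGs of height at most $h$ exactly after $N+h-2$ neurons, and this bound is attained.

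## 1 Introduction

Many learning tasks in chemistry, logic, and language processing involve inputs that are sequences, trees, or graphs. Cascade correlation (CC) builds a network one neuron at a time: a candidate is trained to correlate with the current error and is then frozen (Fahlman & Lebiere, 1990). The method has a recurrent version for sequences (RCC; Fahlman, 1991) and a recursive version for trees (RecCC; Sperduti, Majidi, & Starita, 1996). In the contextual version for acyclic graphs (CRecCC; Micheli, Sona, & Sperduti, 2004), a new neuron may also read the frozen neurons at the parents of a vertex.

Cascades cannot simulate every finite automaton on inputs of unlimited length (Giles et al., 1995; see also Knorozova & Ronca, 2024). Hammer, Micheli, and Sperduti (2005) proved that they nevertheless approximate every measurable function in probability. Their theorem covers sequences, trees, and the graphs called DBAGs, and it is the result that we strengthen. It leaves three questions open.

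The first concerns the neurons. For trees and graphs, the proof uses multiplicative neurons, or else whole subnetworks inside the recursion, whereas CC adds single standard neurons. The second concerns size: graphs of height $h$ are encoded by $2h+2$ multiplicative neurons, and no lower bound is given. The third is whether training ever reaches an approximating network.

Later work has dealt mostly with other graph architectures. Scarselli, Gori, Tsoi, Hagenbuchner, and Monfardini (2009) showed that graph neural networks approximate in probability the functions that respect unfolding equivalence. Amir, Gortler, Avni, Ravina, and Dym (2023) and Bravo, Kozachinskiy, and Rojas (2024) showed that one analytic neuron per layer gives message passing its full separating power on discrete labels. These results do not address constructive training.

For vector inputs, the convergence of constructive training is known (Drago & Ridella, 1994; Kwok & Yeung, 1997), also with random hidden neurons (Huang, Chen, & Siew, 2006). Gonon, Grigoryeva, and Ortega (2023) treat random recurrent networks for time series. The constructive proofs rest on the fact that every nonzero error is correlated with some candidate neuron. This is false for graphs. We will exhibit training sets on which all candidates have correlation zero during the first $h-1$ steps, and on which exact maximization of the correlation can stall forever.

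Our main result, theorem 5, shows that an arbitrarily small perturbation removes this obstacle. Whatever the target, the frozen neurons then come to separate all inputs that any CRecCC network can separate, and convergence follows. Theorems 3 and 4 remove multiplicative neurons under weaker assumptions on the activation than those of Hammer et al. (2005), and they give the optimal number of contextual neurons. Theorem 6 gives the exact worst-case length of training on a finite set.

Section 2 introduces the models and the training scheme. Section 3 begins with counterexamples and then proves the positive results. A discussion follows, and two proofs are deferred to the appendix.

## 2 Cascade Correlation Models and Their Training

An activation function $\sigma:\mathbb R\to\mathbb R$ is called *admissible* if it is continuous, is not a polynomial, and has a nonzero derivative at some point $t_0$. This includes the continuous, locally $C^1$ squashing functions of Hammer et al. (2005) and the rectified linear function. We write $\operatorname{sgd}(t)=1/(1+e^{-t})$. Three known facts will be used.

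- **(F1)** If $\sigma$ is continuous and not a polynomial, the linear combinations of the functions $\sigma(a\cdot x+b)$ are dense in $C(K)$ for each compact $K\subset\mathbb R^d$ (Leshno, Lin, Pinkus, & Schocken, 1993). In particular, they represent every function on a finite set exactly.
- **(F2)** If $\sigma$ is continuous, bounded, and not constant, these combinations are dense in $L^2(\mu)$ for each finite Borel measure $\mu$ on $\mathbb R^d$ (Hornik, 1991).
- **(F3)** The zeros of a real analytic function on $\mathbb R^d$ form a Lebesgue null set, unless the function vanishes identically.

**2.1 Structures.** Fix a label space $\mathbb R^n$ and a bound $k$. A *DPAG* is a finite, nonempty directed acyclic graph with labels $l(v)\in\mathbb R^n$ and a root from which all vertices are reachable. Each edge has a child position and a parent position in $\{1,\dots,k\}$. Edges leaving the same vertex have different child positions, and edges entering the same vertex have different parent positions. Positions may be vacant. The *height* is the number of vertices on a longest path.

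A *DBAG* is a DPAG in which the two positions of every edge coincide. We regard trees as DBAGs, and sequences as trees with $k=1$.

An *input* is a pair $z=(\mathcal D,v)$ of a DPAG and a marked vertex, taken up to isomorphism. The output is read at the marked vertex. The input is *rooted* if $v$ is the root. Its *shape* is what remains when the labels are erased. The inputs of one shape form a Euclidean space, and the set $X$ of all inputs is the countable disjoint union of these spaces. Measures and functions on $X$ are understood to be Borel.

**2.2 Networks.** Write $vc_s$ for child $s$ and $vp_s$ for parent $s$ of $v$. Neuron $i$ of a CRecCC network with standard neurons computes

$$x_i(v)=\sigma\Big(\theta_i+u_i\cdot l(v)+\sum_{j<i}w_{ij}x_j(v)+\sum_{j\le i}\sum_{s}a_{ijs}x_j(vc_s)+\sum_{j<i}\sum_s b_{ijs}x_j(vp_s)\Big),$$

where all neurons have value $0$ at a missing vertex. The vector of all parameters of neuron $i$ is denoted by $W_i$. The network output is an affine combination of the values $x_i(z):=x_i(v)$. It is continuous on $X$ if $\sigma$ is continuous.

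Neuron $i$ is *contextual* if some $b_{ijs}\neq0$, and *local* if all $a_{ijs}$ and $b_{ijs}$ vanish. The first neuron is never contextual. RCC and RecCC networks are obtained by omitting the weights $b_{ijs}$.

Given a probability measure $P$ on $X$, a function $f$ is *approximable* by a class of networks if for all $\epsilon,\delta>0$ the class contains a network $g$ with $P(|f-g|>\delta)<\epsilon$.

**2.3 Training.** Assume $\sigma$ is bounded and continuous and $f\in L^2(P)$. The measure $P$ may, for example, be uniform on a finite training set. Let $V_i$ be the span of $1,x_1,\dots,x_i$ in $L^2(P)$. Training the output weights yields the orthogonal projection $g_i$ of $f$ onto $V_i$. The residual error is $r_i=f-g_i$. A candidate $x_i^W$ for neuron $i$, with weights $W$, has the score

$$S_i(W)=\Big|\int r_{i-1}\,x_i^W\,dP\Big|.$$

Since $r_{i-1}$ has mean zero, this is the covariance criterion of Fahlman and Lebiere (1990).

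The search for $W_i$ starts from a random vector $\widetilde W_i$. All components of all starting vectors are independent centered gaussians. Their standard deviation is $j^{-2}$ on connections from an earlier neuron $j$ and $1$ otherwise. The search itself is arbitrary. We assume only that there are a fixed infinite set $I$ of steps, a constant $\gamma>0$, and numbers $\eta_i\to0$ such that for $i\in I$:

- **(T1)** $S_i(W_i)\ge\gamma S_i(\widetilde W_i)-\eta_i$.
- **(T2)** The conditional distribution of $W_i$, given $W_1,\dots,W_{i-1}$, has a density.

The usual case is that $I$ contains all steps. Any ascent method satisfies T1, and so does the choice of the best member of a candidate pool. Since $S_i$ is continuous, one can then enforce T2 by adding uniform noise from a ball so small that the score drops by at most $1/i$. No global optimization is required.

## 3 Universal Approximation with Standard Neurons

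The argument has four steps:

- I. Describe by walks the information that reaches a network with $m$ contextual neurons.
- II. Determine for which $m$ this information identifies the input.
- III. Show that standard neurons can extract the information.
- IV. Show that training extracts it.

**3.1 Walks and Context.** A word $\omega$ over the letters $c_1,\dots,c_k,p_1,\dots,p_k$ prescribes a walk. Its end vertex $v\omega$ is undefined if the walk meets a vacant position. For $z=(\mathcal D,v)$, put $\lambda_\omega(z)=l(v\omega)$ if $v\omega$ is defined, and $\lambda_\omega(z)=\bot$ otherwise. With $\bot$ as an isolated point, $\lambda_\omega$ is continuous.

**Definition 1.** *For $m\in\{0,1,\dots,\infty\}$, write $z\sim_m z'$ if $\lambda_\omega(z)=\lambda_\omega(z')$ for all words with at most $m$ parent letters. Let $\mathcal A_m$ be the $\sigma$-algebra generated by these $\lambda_\omega$.*

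For finite $m$, this relation amounts to equality of the terms $rep_{m+1}$ of Hammer et al. (2005). The first lemma refines their theorem 7 by counting only contextual neurons.

**Lemma 1.** *Assume a network has at most $m$ contextual neurons and $z\sim_m z'$. Then $x_i(z)=x_i(z')$ for all $i$.*

**Proof.** Let $m_i$ count the contextual neurons among the first $i$. We show that $x_i$ is constant on the classes of $\sim_{m_i}$, by induction on $i$ and then on the length of a longest path starting at the marked vertex.

Equivalent vertices have equal labels, and earlier neurons agree on them. At each child position, their children are both missing or are again $\sim_{m_i}$ equivalent. Parents matter only if neuron $i$ is contextual. In that case, the parents at each position are both missing or are $\sim_{m_i-1}$ equivalent, and $m_j\le m_i-1$ for $j<i$. Thus neuron $i$ receives the same values at both vertices. ∎

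The form of the neurons was not used. Our lower bounds on the number of contextual neurons therefore hold for multiplicative neurons too.

**Lemma 2.** *Assume $Y\subset X$ consists of all inputs of certain shapes. Assume $\phi$ and $\psi$ are continuous maps from $Y$ to separable metric spaces, and $\phi(z)=\phi(z')$ implies $\psi(z)=\psi(z')$. Then $\psi$ is measurable with respect to the $\sigma$-algebra generated by $\phi$.*

**Proof.** The preimage $B$ of a closed set under $\psi$ is a countable union of compact sets. So is $\phi(B)$, which is therefore Borel. By assumption, $B=\phi^{-1}(\phi(B))$. ∎

In particular, a network with at most $m$ contextual neurons computes an $\mathcal A_m$-measurable function.

**3.2 Counterexamples.** The following structures show how much context is unavoidable.

**Theorem 1.** *Assume $k\ge2$ and $h\ge4$. Put $M=k^{h-3}$ and $q=\lfloor M/2\rfloor$.*

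*(a) There are $2^q$ different rooted DBAGs of height $h$ that are all $\sim_{h-2}$ equivalent.*

*(b) If $k\ge3$, there are two different marked DBAGs of height $h$ that are $\sim_{2h-3}$ equivalent.*

*(c) There are two rooted DPAGs of height $h$ that are $\sim_{M-2}$ equivalent but not $\sim_\infty$ equivalent.*

Section A.1 gives the constructions.

**3.3 Identification of Structures.** An *address* is a word of child letters. Let $A(v)$ be the set of addresses that lead from the root to $v$. As observed by Hammer et al. (2005), the pairs $(l(v),A(v))$ determine a DBAG. Indeed, the sets $A(v)$ are nonempty and disjoint, and $v=uc_s$ holds exactly if $A(u)c_s\subset A(v)$. We follow their reconstruction and save one parent step by using the bound on the height.

**Theorem 2.** *Assume the graphs of $z$ and $z'$ have height at most $h$.*

*(a) If both are rooted DBAGs and $z\sim_{h-1}z'$, then $z=z'$. It suffices to compare the words $\alpha\pi$, where $\alpha$ is an address and $\pi$ consists of at most $h-1$ parent letters.*

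*(b) If both are marked DBAGs and $z\sim_{2h-2}z'$, then $z=z'$.*

*(c) If $k\ge2$ and $z\sim_{2k^h}z'$, then $z\sim_\infty z'$.*

**Proof.** For an address $\beta$, let $\bar\beta$ be the reversed word with each $c_s$ replaced by $p_s$. In a DBAG, $\beta\in A(v)$ holds exactly if $v\bar\beta$ is the root, and then $|\beta|\le h-1$. The root is the only vertex without parents. It is also the only vertex at which a path with $h-1$ edges can start. Hence, for $|\beta|\le h-1$,

$$\beta\in A(v)\iff v\bar\beta\text{ is defined and, if }|\beta|<h-1,\text{ no }v\bar\beta p_s\text{ is defined}.\tag{3.1}$$

So the words $\pi$, applied at $v$, determine $l(v)$ and $A(v)$. Every vertex has an address, and part a follows.

For part b, take $\beta\in A(v)$ for the marked vertex $v$ of $z$. By equation 3.1, $\beta$ is also an address of the marked vertex of $z'$. The word $\bar\beta$ thus leads to both roots with at most $h-1$ parent letters. The roots are therefore $\sim_{h-1}$ equivalent. By part a the graphs coincide, and so do the marked vertices.

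Part c is the partition refinement argument of Moore (1956). Two vertices $u,u'$ are $\sim_{m+1}$ equivalent exactly if they are $\sim_0$ equivalent and, for all addresses $\alpha$ and all $s$, the vertices $u\alpha p_s$ and $u'\alpha p_s$ are both undefined or $\sim_m$ equivalent. The partitions induced on the vertices of the two graphs thus become strictly finer until they stay constant. Together, the graphs have fewer than $2k^h$ vertices. ∎

**3.4 Approximation with Optimal Context.** We first reduce approximation to interpolation, using the discretization of labels from Hammer et al. (2005).

**Lemma 3.** *Assume $\sigma$ is admissible, $P$ is a probability measure, $G:X\to\mathbb R$ is continuous, and $\epsilon,\delta>0$. Then there is a finite set $F$ of inputs, whose shapes have positive probability, with the following property. Every network that equals $G$ on $F$ can be turned into a network $g$ with $P(|G-g|>\delta)<\epsilon$ by placing local neurons in front of it.*

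**Proof.** Choose finitely many shapes and a bounded box of labels that together carry probability above $1-\epsilon/2$. On this compact set of inputs, $G$ is uniformly continuous. Cut the box into small cells, with all bounding hyperplanes chosen so that labels hit them with probability zero. Shrink the cells to disjoint closed boxes. This can be done so that the set $K$ of inputs with the chosen shapes and all labels in these boxes has probability above $1-\epsilon$.

Let $\rho$ send each box to its center, and apply $\rho$ to all labels of an input. If the cells are small, $|G(z)-G(\rho z)|\le\delta/2$ on $K$. Put $F=\rho K$.

By F1, $\rho$ is approximated uniformly on the boxes by linear combinations $\tilde\rho$ of local neurons. Feed $\tilde\rho(l(v))$ into the given network in place of $l(v)$, absorbing the coefficients into its weights. The given network is continuous at each point of $F$. For $\tilde\rho$ close to $\rho$, the new output is therefore within $\delta/2$ of $G(\rho z)$ on $K$. ∎

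**Theorem 3.** *Assume $\sigma$ is admissible, $P$ is a probability measure on $X$, and $m\in\{0,1,\dots,\infty\}$. A function $f$ is approximable by networks of standard neurons, at most $m$ of them contextual, if and only if $f$ equals an $\mathcal A_m$-measurable function almost everywhere.*

**Proof.** Necessity follows from lemmas 1 and 2 by passing to a sequence of networks that converges almost everywhere.

Conversely, assume $f$ is $\mathcal A_m$-measurable. Truncate $f$, condition on finitely many of the generating functions, and approximate the result by a continuous function of them. By martingale convergence, $f$ is a limit in probability of such functions $G$. We may thus assume that $m$ is finite and that $f=G$ is continuous and constant on the classes of $\sim_m$. By lemma 3, it remains to compute $G$ on a finite set $F$.

A single neuron can take pairwise different nonzero values on any finite set of vectors. To see this, choose an affine function $\varphi$ with that property and use

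$$\sigma(t_0+\varepsilon\varphi)=\sigma(t_0)+\varepsilon\sigma'(t_0)\varphi+o(\varepsilon)$$

with small $\varepsilon>0$. Let the first neuron act in this way on the labels occurring in $F$. A *child neuron* acts in this way on the vectors

$$(x_{i-1}(v),x_{i-1}(vc_1),\dots,x_{i-1}(vc_k)),$$

where $v$ ranges over all vertices of the graphs in $F$. A *parent neuron* is defined likewise with the letters $p_s$.

Suppose that, on these vertices, the value of $x_{i-1}$ determines $\lambda_\omega$. Then a child neuron determines $\lambda_\omega$ and all $\lambda_{c_s\omega}$, because missing vertices are recognized by the value $0$. A parent neuron determines $\lambda_\omega$ and all $\lambda_{p_s\omega}$.

Let $H$ be the largest height in $F$. After the first neuron, place $m+1$ blocks of $H$ child neurons, with one parent neuron between consecutive blocks. Words with more than $H$ consecutive child letters are undefined on $F$. So the last neuron determines the $\sim_m$ class of an input in $F$, and hence the value of $G$. By F1, further local neurons compute $G$ from it. ∎

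By theorem 2 and lemma 2, $\mathcal A_\infty$ induces the full Borel $\sigma$-algebra on marked DBAGs. The same holds for $\mathcal A_0$ on rooted trees, which are determined by their addresses and labels. Thus standard neurons are universal in all three settings of Hammer et al. (2005).

To lower the number of nonlocal neurons, we need a fact about a single recursive neuron. For a tree $t$ with positive real labels, root label $l$, and subtrees $t_1,\dots,t_k$, define

$$\varphi_t(\xi)=\sigma\Big(\xi\Big(l+\sum_{s=1}^k2^s\varphi_{t_s}(\xi)\Big)\Big),$$

with the value $0$ for missing subtrees.

**Lemma 4.** *Assume $\sigma\in\{\operatorname{sgd},\tanh\}$. The constant $1$ and the functions $\varphi_t$ for different nonempty trees $t$ are linearly independent.*

This is an instance of the independence phenomenon for deep tanh networks established by Vlačić and Bölcskei (2021), and we do not claim it as new. Section A.2 gives a short direct proof.

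**Theorem 4.** *Assume $\sigma$ is admissible, $k,h\ge2$, and $P$ is concentrated on inputs of height at most $h$.*

*(a) On rooted DBAGs, every function is approximable with $h-1$ contextual neurons and one further nonlocal neuron. For $\sigma\in\{\operatorname{sgd},\tanh\}$, the further neuron is not needed.*

*(b) On marked DBAGs, every function is approximable with $2h-2$ contextual neurons.*

*(c) On DPAGs, every function that is approximable at all is approximable with $2k^h$ contextual neurons.*

*For $h\ge4$, the number $h-1$ cannot be lowered. If also $k\ge3$, neither can $2h-2$. In part c, at least $k^{h-3}-1$ contextual neurons may be needed.*

**Proof.** For the lower bounds, let $P$ be uniform on two equivalent inputs from theorem 1, let $f$ differ on them, and apply lemma 1. In the third case, $f$ is approximable by theorem 3. Parts b and c follow from theorem 2, lemma 2, and theorem 3.

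For part a, approximate $f$ in probability by a continuous function. By lemma 3 and F1, it suffices to construct a neuron that is injective on a given finite set $F$ of rooted DBAGs.

*Admissible activations.* Take the first neuron from the previous proof, followed by $h-1$ parent neurons. By equation 3.1, $x_h(v)$ determines $(l(v),A(v))$. So the set of values that $x_h$ takes on a graph determines the graph. We encode this set by a sum, as in Zaheer et al. (2017).

Number the values of $x_h$ as $1,2,\dots$, and let the integer $B$ exceed the number of defined addresses in each graph of $F$. Put $\psi(v)=B^j$ if $x_h(v)$ has number $j$. By F1, $\psi$ is a linear combination of local neurons. Define

$$\Psi(v)=\psi(v)+\sum_s\Psi(vc_s),$$

with the sum taken over existing children. Then $\Psi(\mathrm{root})=\sum_v|A(v)|\psi(v)$. The digits of this number in base $B$ show which values of $x_h$ occur, so it determines the graph. Now add the neuron

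$$x(v)=\sigma\Big(t_0+\varepsilon\psi(v)+\sum_s\frac{x(vc_s)-\sigma(t_0)}{\sigma'(t_0)}\Big),$$

again summing over existing children. The constants in the sum are supplied by reading a nonzero constant local neuron at the children. Induction from the leaves gives $x(v)=\sigma(t_0)+\varepsilon\sigma'(t_0)\Psi(v)+o(\varepsilon)$. Hence $x$ is injective on $F$ for small $\varepsilon>0$.

*Logistic and tanh activations.* Keep the same first neuron. For $i=2,\dots,h$, give each vertex $u$ the extended label

$$\Phi_i(u)=(l(u),x_{i-1}(up_1),\dots,x_{i-1}(up_k)).$$

Let $T_i(u)$ be the tree of all paths starting at $u$, with these labels. An affine function maps the finitely many different extended labels to different positive numbers. With this identification, neuron $i$ can compute $x_i(u)=\varphi_{T_i(u)}(\xi)$ for any $\xi$. By lemma 4 and F3, some $\xi$ makes these values nonzero and different for different trees.

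By induction on $i$, both $T_i(u)$ and $x_i(u)$ then determine $\lambda_{\alpha\pi}$ at $u$, for every address $\alpha$ and every word $\pi$ of at most $i-1$ parent letters. By theorem 2a, the trees $T_h(\mathrm{root})$ of the graphs in $F$ are pairwise different, and $x_h$ is injective on $F$. ∎

**3.5 Approximation by Training.** So far we have chosen the weights ourselves. During training, each weight vector depends on the target and on all earlier weights. The next lemma shows that T2 alone forces the neurons to separate the inputs. Its second step adapts the dimension argument of Sontag (2002) and Amir et al. (2023) to parameters that are chosen one after another in this dependent way.

**Lemma 5.** *Assume $\sigma$ is analytic and not constant, and T2 holds. Then with probability one, every pair $z\not\sim_\infty z'$ satisfies $x_i(z)\ne x_i(z')$ for some $i$.*

**Proof.** Fix regular conditional distributions of the $W_i$. Change them on null sets so that those with $i\in I$ have a density for every value of the earlier weights. For each *history* $(W_1,\dots,W_j)$ with $j\ge0$, they define a distribution of the remaining weights. The statements below hold after every history.

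By F3, a neuron $i\in I$ almost surely separates two fixed inputs if some choice of $W_i$ does. Likewise, it is almost surely nonzero at a fixed input.

*Step 1: one pair.* Let $i_0<i_1<\cdots$ be the elements of $I$ after the history. We claim that if $\lambda_\omega(z)\neq\lambda_\omega(z')$ and $|\omega|\le L$, then neuron $i_L$ almost surely separates $z$ and $z'$.

A separating choice of weights exists as soon as a label component, or a value received from an earlier neuron, differs between the two inputs. One weight and the bias then send the two values to points where $\sigma$ differs, and the other weights are set to zero. This settles the case of different labels, which includes $L=0$.

Otherwise, write $\omega=e\omega'$ with a letter $e$. If the step $e$ is defined at both marked vertices, neuron $i_{L-1}$ almost surely differs at the two neighbors, by induction. If the step is defined at only one, that neuron is almost surely nonzero at the existing neighbor, and it is zero at the missing one. In both cases the claim follows.

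*Step 2: all pairs at once.* Fix two shapes. The inequivalent pairs with these shapes form an open subset $U$ of a Euclidean space. Call a pair *lost* if no neuron separates it. For compact $C\subset U$, the weight sequences for which $C$ contains a lost pair form a closed set in the product topology. The corresponding event is therefore measurable for every submanifold of $U$.

We show by induction on $d$ that, after every history, a given connected analytic submanifold $C\subset U$ of dimension $d$ almost surely contains no lost pair. Step 1 is the case $d=0$.

For $d>0$, pick one pair in $C$. Step 1 gives a fixed index $i$ such that, almost surely, the analytic function $\Delta(z,z')=x_i(z)-x_i(z')$ does not vanish identically on $C$. Condition on a history up to $i$ with this property. All lost pairs in $C$ are zeros of $\Delta$.

Each zero has finite order, because $C$ is connected. In a chart of $C$, it therefore belongs to a set

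$$\{\partial^\nu\Delta=0,\ \nabla\partial^\nu\Delta\neq0\}$$

for some multi-index $\nu$. Such a set is an analytic submanifold of dimension $d-1$. There are countably many charts, multi-indices, and connected components, and all are determined by the history up to $i$. By induction, almost surely none of these components contains a lost pair. Integration over the history completes the induction.

Finally, apply this to the countably many components of $U$ and the countably many pairs of shapes. ∎

**Theorem 5.** *Assume $\sigma$ is bounded, analytic, and not constant. Assume $P$ is a probability measure on $X$ and $f\in L^2(P)$. Assume a CRecCC network with standard neurons is trained so that T1 and T2 hold. Then with probability one,*

$$g_i\longrightarrow E_P[f\mid\mathcal A_\infty]\quad\text{in }L^2(P).$$

*No CRecCC network is closer to $f$ than this limit. If $P$ is concentrated on marked DBAGs, the limit is $f$.*

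*For RCC and RecCC networks, the convergence holds with $\mathcal A_0$ in place of $\mathcal A_\infty$. The limit is then $f$ on rooted sequences and trees.*

**Proof.** The spaces $V_i$ increase, so $r_i$ converges in $L^2(P)$ to some $r$. Since $r_i$ is orthogonal to $x_i$,

$$S_i(W_i)=|\langle r_{i-1}-r_i,x_i\rangle|\le\|r_{i-1}-r_i\|\,\sup|\sigma|\longrightarrow0.$$

By T1, it follows that

$$S_i(\widetilde W_i)\longrightarrow0\qquad(i\in I).\tag{3.2}$$

Fix $m$ and rational numbers $\theta,a_1,\dots,a_m$. Consider the local neuron $y=\sigma(\theta+\sum_{j\le m}a_jx_j)$. For $i>m$, let $W_i^*$ be the weight vector with which neuron $i$ would compute $y$. This vector is not random.

Given $\varepsilon>0$, choose $J\ge m$ with $(2k+1)\sum_{j>J}j^{-2}<\varepsilon/4$. By Markov's inequality, the components of $\widetilde W_i$ that belong to earlier neurons $j>J$ have total absolute value below $\varepsilon/2$ with probability at least $1/2$. The other components form an independent nondegenerate gaussian vector whose distribution is the same for all $i>J$. Hence the events $\|\widetilde W_i-W_i^*\|_1<\varepsilon$, for $i>J$, have probabilities bounded away from zero.

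These events are independent. By the Borel–Cantelli lemma, there is almost surely a subsequence of $I$ along which $\|\widetilde W_i-W_i^*\|_1\to0$. This holds simultaneously for the countably many choices of $m,\theta,a_j$. Fix an outcome with this property and with the property in lemma 5.

At a marked vertex $v$, the net inputs of the starting candidate and of $y$ differ by at most

$$\|\widetilde W_i-W_i^*\|_1\cdot\max\{1,\sup|\sigma|,\|l(v)\|_\infty\}.$$

Along the subsequence, the starting candidates thus converge to $y$ pointwise. They are uniformly bounded, so they also converge in $L^2(P)$. Equation 3.2 now gives $\langle r,y\rangle=0$. By dominated convergence, this extends to real $\theta$ and $a_j$.

Apply F2 to the distribution of $(x_1,\dots,x_m)$. It shows that $r$ is orthogonal to every square-integrable function of $x_1,\dots,x_m$. Letting $m\to\infty$ gives $E_P[r\mid\mathcal B]=0$, where $\mathcal B$ is the $\sigma$-algebra generated by all neurons. The function $f-r=\lim g_i$ has a $\mathcal B$-measurable version, and therefore equals $E_P[f\mid\mathcal B]$.

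Lemmas 1 and 2 give $\mathcal B\subset\mathcal A_\infty$, and lemmas 5 and 2 give $\mathcal A_\infty\subset\mathcal B$. This proves the convergence. The limit is optimal because every network is $\mathcal A_\infty$-measurable. On marked DBAGs, $\mathcal A_\infty$ induces the Borel $\sigma$-algebra, so the limit is $f$.

Without parent connections, lemma 1 gives $\mathcal B\subset\mathcal A_0$. The proof of lemma 5, restricted to words of child letters, gives the reverse inclusion. The rest is unchanged. ∎

**3.6 Finite Training Sets.** For the two most common sigmoidal activations, we can say when the error becomes zero.

**Theorem 6.** *Assume $\sigma\in\{\operatorname{sgd},\tanh\}$ and T2 holds at every step. Assume $k,h\ge2$, and the support $F$ of $P$ consists of $N\ge2$ rooted DBAGs of height at most $h$. Then almost surely $g_{N+h-2}=f$ on $F$.*

*If $F$ is taken from the family in theorem 1a and $f$ is not constant on $F$, then almost surely no earlier $g_i$ equals $f$.*

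**Proof.** Identify functions on $F$ with vectors in $\mathbb R^N$. Consider the $N$ trees $T_h(\mathrm{root})$ from the proof of theorem 4. Their shapes are fixed, and their labels are analytic in $(W_1,\dots,W_{h-1})$. We found one choice of these weights for which the trees are pairwise different. By F3 and T2, they are pairwise different almost surely. Assume this from now on.

Every neuron $i\ge h$ can compute the vector with entries $\varphi_{T_h(\mathrm{root})}(\xi)$, for any $\xi$. By lemma 4, for each nonzero $c\in\mathbb R^N$ the analytic function

$$W\longmapsto\sum_{z\in F}c_zx_i^W(z)$$

does not vanish identically. So $x_i$ almost surely lies outside any given proper subspace of $\mathbb R^N$ that is determined by the earlier weights.

From step $h$ on, the dimension of $V_i$ therefore grows by one until it reaches $N$. Since $\dim V_{h-1}\ge1$, we obtain $V_{N+h-2}=\mathbb R^N$.

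Now let $F$ be taken from theorem 1a. At most $h-2$ of the first $h-1$ neurons are contextual. By lemma 1, $V_{h-1}$ contains only constants, so $f\notin V_{h-1}$. For $h\le i\le N+h-3$, the space $V_{i-1}+\mathbb Rf$ has dimension at most $i-h+2<N$. Almost surely it does not contain $x_i$. Then $f\notin V_{i-1}$ implies $f\notin V_i$, and the claim follows by induction. ∎

**3.7 Some Consequences.** Condition T2 cannot be dropped from theorem 5. Let $P$ be uniform on two graphs from theorem 1a, with targets $1$ and $-1$. By lemma 1, all candidates have score zero in the first $h-1$ steps. If all frozen neurons have zero weights, a candidate is the only possible contextual neuron, and its score is again zero. Thus $W_i=0$ is a global maximizer at every step, while the error stays equal to $1$.

Nor can analyticity be replaced by smoothness. Let $\sigma$ be a smooth squashing function that is constant on a half-line. On the same two graphs, an open set of weights makes a neuron constant at all vertices. Draw each $W_i$ from a density on such a set. The frozen neurons then behave like local ones, so all scores vanish. Conditions T1 and T2 hold, and the error again stays equal to $1$.

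The results for marked inputs cover input-output isomorphic transductions, which require an output at every vertex. Given a measure $P_0$ on DBAGs, obtain $P$ by marking a uniformly random vertex. For every $L$,

$$P_0\big(\max_v|f(\mathcal D,v)-g(\mathcal D,v)|>\delta\big)\le P_0(\mathcal D\text{ has more than }L\text{ vertices})+L\cdot P(|f-g|>\delta).$$

Theorems 4b and 5 therefore also give approximation in probability for the largest error over all vertices.

Finally, Hammer et al. (2005) showed that the positions of any DPAG can be made compatible if $k$ is raised to $2k-1$, and they conjectured that $k$ suffices. Their reduction splits each vertex into an outgoing and an incoming copy and asks for a proper edge coloring of the resulting graph. This graph is bipartite with maximum degree at most $k$, and every such graph has a proper edge coloring with $k$ colors (König, 1916). So the conjecture is true.

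## 4 Discussion

The universal approximation theorem for cascade correlation on structures holds with standard neurons, and for bounded analytic activations it holds for the networks that training produces. In the feedforward theory, some candidate always correlates with a nonzero error. On graphs, training may have to pass through many steps at which no candidate does. A small perturbation ensures that the neurons added in these steps still collect the context needed later.

The amount of context depends sharply on the class of inputs. Rooted trees need no contextual neurons, and rooted DBAGs of height $h\ge4$ need exactly $h-1$. General DPAGs need order $k^h$, even for functions that the architecture can approximate. Compatible positions can therefore save exponentially many neurons.

Our convergence theorem gives no rate for general measures, and its assumptions allow even untrained neurons. It concerns the measure on which the scores are computed, so it does not bound the generalization error from a sample. All results assume exact real arithmetic. Rates that reflect the benefit of optimizing the score, and the precision needed to separate large structures, remain open.

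## Appendix

**A.1 Proof of Theorem 1.** The constructions join two copies of a graph in either a straight or a crossed way. This device comes from covering arguments (Angluin, 1980; Cai, Fürer, & Immerman, 1992). Let $T$ be the complete $k$-ary tree of height $h-2$, which has $M$ leaves. Unless stated otherwise, all labels are zero and both positions of an edge coincide.

*Part a.* Choose different leaves $a_1,b_1,\dots,a_q,b_q$ of $T$. Attach the copies $T\times\{0\}$ and $T\times\{1\}$ to a new root at positions 1 and 2. For $\kappa\in\{0,1\}^q$, define $\mathcal D_\kappa$ by adding vertices $(y_j,e)$ for $j\le q$ and $e\in\{0,1\}$. The vertex $(y_j,e)$ receives two edges:

- one at position 1 from $(a_j,e)$;
- one at position 2 from $(b_j,e+\kappa_j\bmod2)$.

These graphs are DBAGs of height $h$. They are pairwise different, because the first child of $(a_j,0)$ equals the second child of $(b_j,0)$ exactly if $\kappa_j=0$, and isomorphisms preserve addresses.

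Give the root depth $0$. Each edge joins consecutive depths, and the vertices $(y_j,e)$ have depth $h-1$. Consider a word with at most $h-2$ parent letters. Its walk from the root is the same in all $\mathcal D_\kappa$ until it first steps to some $(y_j,e)$. After that, every parent step starts at depth at least 2.

For these parent steps, and for all child steps below the root, two things depend only on the letter and the first coordinate of the current vertex: whether the step is defined, and the first coordinate of its result. So the word is defined in all $\mathcal D_\kappa$ or in none. Since the labels are constant, the roots are $\sim_{h-2}$ equivalent.

*Part b.* Take two of these graphs. Attach a chain of $h-1$ vertices to each root at position 3, and mark the end of the chain. A walk from the marked vertex stays in the chain until it reaches the root, which costs at least $h-1$ parent letters. Out of $2h-3$ parent letters, at most $h-2$ remain. The argument for part a applies to the rest of the walk.

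*Part c.* Let $t_1,\dots,t_M$ be the leaves of $T$. Give $t_j$ the first child $u_j^0$ and the second child $u_j^1$, and make $t_j$ the *first* parent of both. For $j<M$ and $e\in\{0,1\}$, add a vertex $y_j^e$ with an edge at position 1 from $u_j^e$ and an edge at position 2 from $u_{j+1}^e$. Give $u_1^0$ a nonzero label. This defines a DPAG $\mathcal D$ of height $h$. In $\mathcal D'$, the second parent of $y_{M-1}^e$ is $u_M^{1-e}$ instead.

Follow a word from both roots. By induction, the two walks are both undefined, are at the same vertex of $T$, or are at vertices that differ at most in the superscript. They can part only in a step between $y_{M-1}$ and $u_M$.

Different final labels require the walks to end at $u_1$ with different superscripts. After they part for the last time, they do not visit $T$. They must therefore move along the line

$$u_M,\ y_{M-1},\ u_{M-1},\ \dots,\ y_1,\ u_1,$$

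starting at one of its first two entries. This includes the $M-1$ parent steps from $y_j$ to $u_j$. Hence the roots are $\sim_{M-2}$ equivalent.

On the other hand, the address of $u_M^0$ followed by $(c_2p_1)^{M-1}$ ends at $u_1^0$ in $\mathcal D$ and at $u_1^1$ in $\mathcal D'$. ∎

**A.2 Proof of Lemma 4.** We use the following theorem of Ax (1971). If the power series $y_1,\dots,y_d\in\xi\,\mathbb C[[\xi]]$ are linearly independent over $\mathbb Q$, then the field $\mathbb C(\xi)(y_1,\dots,y_d,e^{y_1},\dots,e^{y_d})$ has transcendence degree at least $d$ over $\mathbb C(\xi)$.

It suffices to consider a finite set $\mathcal T$ of trees that is closed under taking nonempty subtrees. We use induction on the largest height, the empty set being trivial.

Write $\varphi_t=\sigma(\nu_t)$, where $\nu_t(\xi)=\xi(l+\sum_s2^s\varphi_{t_s}(\xi))$. By induction, $1$ and the functions of the proper subtrees are linearly independent. So $\nu_t$ determines $l$ and, for each proper subtree $u$, the sum of $2^s$ over the positions with $t_s=u$. These data determine $t$. Hence the $\nu_t$ are pairwise different. Moreover, $\nu_t(0)=0$ and $\nu_t'(0)>0$, since $l>0$ and $\sigma(0)\ge0$.

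The additive group generated by the $\nu_t$ is finitely generated and torsion free. Let $y_1,\dots,y_d$ be a basis, and put $Y_j=e^{y_j}$. Then $e^{\nu_t}=Y^{m_t}$ for pairwise different exponent vectors $m_t\in\mathbb Z^d$.

For both activations, $\sigma(x)=R(e^x)$ with a rational function $R$. Hence all $\varphi_t$, all $\nu_t$, and all $y_j$ lie in $\mathbb C(\xi)(Y_1,\dots,Y_d)$. By Ax's theorem, the $Y_j$ are algebraically independent. A linear relation $c_0+\sum_tc_t\varphi_t=0$ is therefore an identity

$$c_0+\sum_tc_tR(Y^{m_t})=0$$

between rational functions in $d$ variables.

We have $m_t\cdot(y_1'(0),\dots,y_d'(0))=\nu_t'(0)>0$. So there is a nearby vector $\rho\in\mathbb R^d$ for which the numbers $\mu_t=m_t\cdot\rho$ are positive and pairwise different. Substituting $Y_j=e^{\rho_j\tau}$ gives

$$c_0+\sum_tc_t\sigma(\mu_t\tau)=0\qquad(\tau\in\mathbb R).$$

Because $\tanh x=2\operatorname{sgd}(2x)-1$, it suffices to treat this last relation for $\sigma=\operatorname{sgd}$. Letting $\tau\to-\infty$ gives $c_0=0$. If some $c_t\ne0$, take the smallest $\mu_t$ among these terms and divide by $e^{\mu_t\tau}$. The same limit then gives $c_t=0$, a contradiction. ∎
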